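\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\la{\lambda}
\def\Pr{\mathsf P}
\def\E{\mathsf E}
\def\eps{\varepsilon}
\def\Proof{\noindent Proof.\ }
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{Output stream of the leaky integrate-and-fire neuron.\\
Unimodality of interspike intervals at high threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
A leaky integrate-and-fire neuron receives a Poisson stream of equal excitatory
impulses and is reset to rest after each spike. It is proved that the density of
its output interspike intervals has exactly one maximum whenever the ratio of
threshold to impulse height exceeds an absolute constant. This holds for every
input rate and every relaxation time. The constant is not computed, but it is at
least 11: neurons which need $3,4,\dots,11$ impulses to fire have multimodal
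densities for suitable parameters.

\section{Introduction}

The leaky integrate-and-fire (LIF) neuron with Poisson input, \cite{Stein},
produces a renewal stream of spikes. This stream is described by the density
$P(t)$ of its interspike intervals (ISI). Several peaks in an ISI histogram are
usually ascribed to feedback or to temporal structure of the input. One therefore
wants to know when a single neuron with featureless input can produce them.

The two extreme cases give opposite answers. In the diffusion approximation
infinitely many infinitesimal impulses are needed for a spike, see the review
\cite{SG}. There $P(t)$ is unimodal by R\"osler's theorem on passage times of
diffusions, \cite{Rosler}. Vidybida, \cite{V14}, calculated $P(t)$ exactly for a
neuron which two impulses can trigger, and found that it can be bimodal. He
suggested that firing from two close impulses may be the reason.

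Real neurons mostly lie between these extremes. The exact results for finite
impulses include integral equations for the passage time, \cite{TO}, the moments
at threshold two, \cite{V17,VS}, and a scheme of multiple integrals for any
threshold, \cite{Kravchuk}. They do not give the number of modes. Nor does
convergence to the Ornstein--Uhlenbeck process. It does not control $P'(t)$, and
it covers only a narrow band of input rates.

In this work we consider equal excitatory impulses and reset to rest. We prove
that multimodality disappears at a finite threshold, for all input rates and
relaxation times at once (Theorem~\ref{main}). The proof gives no numerical value
for this threshold. We also show that multimodality is not confined to threshold
two: it occurs at every threshold from three to eleven impulses
(Theorem~\ref{multi}).

\section{Problem statement}

\subsection{The neuron}

The neuron has relaxation time $\tau$, threshold $V_0$ and impulse height
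$h<V_0$. Its excitation $V$ decays as $e^{-t/\tau}$ and grows by $h$ at each input
impulse. When $V>V_0$ the neuron fires and $V$ is set to $0$. The least number of
impulses which can trigger it is $N=\lfloor V_0/h\rfloor+1$. We take $\tau$ and
$h$ as units. Two parameters remain, the threshold $\theta=V_0/h$ and the input
rate $\la$ (that is, $\la\tau$ in the original units). We put $\rho=\la/\theta$.

\subsection{The input stream}

Impulses arrive at the moments $0<l_1<l_2<\dots$ of a Poisson process, and $n(t)$
is their number up to time $t$. The probability element of $k$ impulses in $[0;t]$
is
\begin{equation}\label{measure}
e^{-\la t}\la^k\,dl_1\dots dl_k=e^{-\la t}\la^k\prod_{i=1}^k\frac{dz_i}{1+z_i},
\qquad z_i=e^{l_i}-1 .
\end{equation}
We use the Mecke formula, \cite[Ch.~4]{LP}. If $\omega$ is the set of arrival
moments and $G\ge0$, then
\[
\E\sum_{\sigma\subset\omega,\ |\sigma|=j}G(\sigma,\omega\setminus\sigma)
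=\frac{\la^j}{j!}\int\E\,G(\{s_1,\dots,s_j\},\omega)\,ds_1\dots ds_j .
\]

\subsection{The output stream}

If the threshold is ignored, the excitation started from $y$ is
\[
V_t=ye^{-t}+Y_t,\qquad Y_t=\sum_{l_j\le t}e^{-(t-l_j)} .
\]
Let $T$ be the first moment with $V_t>\theta$. Following \cite{V14}, we call an
input on $[0;t]$ \emph{silent} from $y$ if $T>t$. The survival function and the
density of $T$ are
\[
S_y(t)=\Pr_y(T>t),\qquad f_y(t)=\la\Pr_y(T>t,\ V_t>\theta-1).
\]
Both vanish for $y>\theta$. The ISI density is $P=f_0$. We abbreviate
$S=S_\theta$ and $f=f_\theta$. Conditioning on the first impulse gives
\begin{equation}\label{first}
P=\la(S_0-S_1),\qquad P'=\la(f_1-P).
\end{equation}
Primes denote time derivatives and $*$ is convolution in time. The standard
normal density and distribution function are $\varphi$ and $\Phi$.

\section{Unimodality of $P(t)$}

\begin{theorem}\label{main}
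There is an absolute constant $\theta_0$ with the following property. If
$V_0/h\ge\theta_0$, then for all $\la>0$ and $\tau>0$ the ISI density $P$ is twice
continuously differentiable and has exactly one critical point $t^*$ in
$]0;\infty[$. Moreover, $P'>0$ on $]0;t^*[$, $P'<0$ on $]t^*;\infty[$, and
$P''(t^*)<0$.
\end{theorem}

Smoothness follows from Lemma~\ref{exit} below. Since $P(0)=0$ and $P$ is a
probability density, it has a critical point. Between two local maxima there is a
local minimum. So it is enough to prove that $P''<0$ at every critical point.
Suppose that no $\theta_0$ ensures this. Then there is a sequence of triples
$(\theta,\la,t)$ with
\begin{equation}\label{bad}
\theta\to\infty,\qquad t>0,\qquad P'(t)=0,\qquad P''(t)\ge0 .
\end{equation}
We may assume that $\rho$ tends to $0$, to $\infty$, or to a positive number.
These cases are excluded in Sections \ref{low}, \ref{high} and \ref{mid}.

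All limits are taken along this sequence. We pass to subsequences freely and
always take $\theta$ large. The positive constants $c$, $C$ do not depend on the
term of the sequence. The rest of this section prepares the common tools.

\subsection{Excitation without threshold}

Put $x=e^{-t}$ and $m=m(t)=\la(1-x)=\E Y_t$. Reversing time shows that $Y_t$ is
distributed as $\sum_{l_j\le t}e^{-l_j}$. This is a compound Poisson variable with
L\'evy density $\la/z$ on $[x;1]$. It has an atom $x^\la$ at zero and a density
$p_t(y)$. The tail $J_t(y)=\Pr(Y_t>y)$ increases with $t$. The Mecke formula gives
the classical shot noise equation, cf.\ \cite{GP},
\begin{equation}\label{shot}
y\,p_t(y)=\la\Pr(Y_t+x\le y<Y_t+1)=\la\bigl(J_t(y-1)-J_t(y-x)\bigr).
\end{equation}
For a bounded Borel function $G$ which is continuous on $[0;1]$ we have
\begin{equation}\label{evol}
\partial_t\,\E G(Y_t)=\la\E\bigl[G(Y_t+x)-G(Y_t)\bigr].
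\end{equation}
Iteration of (\ref{shot}) shows that, for fixed $j$ and $y\ge c\theta$,
\begin{equation}\label{crude}
|\partial_y^jp_t(y)|\le C\rho(1+\rho)^j\,\Pr(y-j-1<Y_t\le y).
\end{equation}
In this range (\ref{evol}) becomes
\begin{equation}\label{dx}
\partial_tp_t(y)=\la\bigl(p_t(y-x)-p_t(y)\bigr),\qquad
\partial_xp_t(y)=\la\int_0^1\partial_yp_t(y-xr)\,dr .
\end{equation}
Thus $p$ has there any fixed number of continuous derivatives in $(t,y)$. Define
\[
F(t)=J_t(\theta),\quad H(t)=J_t(\theta-1),\quad U=\la(H-F),\quad
D(t)=\theta p_t(\theta),
\]
and extend these functions by zero to $t\le0$. By (\ref{shot})--(\ref{dx}),
$U=F'+D$ and
\begin{equation}\label{crudeD}
|D^{(j)}(t)|\le C\la(1+\la)^j\,\Pr(\theta-3<Y_t\le\theta),\qquad j=0,1,2 .
\end{equation}

We shall also use the exponential tilt of the saddle point method,
\cite{Daniels}:
\begin{equation}\label{tilt}
\tilde p_t(y)=e^{\beta y-K_t}p_t(y),\qquad
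K_t=\ln\E e^{\beta Y_t}=\la\int_x^1\frac{e^{\beta z}-1}{z}\,dz .
\end{equation}
The tilted law is compound Poisson with L\'evy density $\la e^{\beta z}/z$ on
$[x;1]$.

\subsection{Last crossing of the threshold}

The next lemma is the usual last exit decomposition for a process without
downward jumps. The meaning of $D$ as a crossing rate is Rice's formula, cf.\
\cite{BL}, and (\ref{kac}) is a form of Kac's return time formula.

\begin{lemma}\label{exit}
For $j=0,1,2$,
\begin{equation}\label{conv}
P^{(j)}=U^{(j)}-D^{(j)}*f=F^{(j+1)}+D^{(j)}-D^{(j)}*f .
\end{equation}
For $0<s\le t$ and $L=t-s$,
\begin{equation}\label{split}
P'(t)=\la\E\bigl[f_{Y_s+e^{-s}}(L)-f_{Y_s}(L)\bigr]-\int_0^sD'(r)f(t-r)\,dr .
\end{equation}
Finally, for $r>0$,
\begin{equation}\label{kac}
rS(r)\le\int_0^\infty S\le\frac{1-F(\infty)}{D(\infty)} .
\end{equation}
\end{lemma}

\Proof The process $Y$ jumps over $\theta$ at mean rate $U$. The number of upward
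crossings minus the number of downward ones is the indicator of $Y_t>\theta$. So
downward crossings have mean rate $U-F'=D$. They are stopping times at which
$Y=\theta$.

Consider the event that $Y\le\theta$ on $[s;t]$ and $Y_t>\theta-1$. Either the
input is silent on all of $[0;t]$, or there is a last downward crossing in
$[0;s]$. The strong Markov property gives
\[
\E f_{Y_s}(L)=P(s+L)+\int_0^sD(s-r)f(L+r)\,dr .
\]
Taking $L=0$ and differentiating gives (\ref{conv}). For (\ref{split}),
differentiate in $s$ at fixed $L$ using (\ref{evol}). The function
$y\mapsto f_y(L)$ is continuous on $[0;1]$, because equalities in the conditions
defining it have probability zero. The same decomposition gives $1-F=S_0+D*S$,
and (\ref{kac}) follows by Fatou's lemma. \qed

\subsection{The initial rise}

\begin{lemma}\label{rise}
If $H'\ge2\la H$ on $]0;t]$, then $P'\ge\la H'/4>0$ on $]0;t]$.
\end{lemma}

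\Proof By (\ref{evol}), $\la\Pr_1(V_t>\theta-1)=\la H+H'$. Hence
$f_1\le\frac32H'$ and $1-S_1\le\frac32H$. It follows that
$f_1\ge\la H+H'-\frac32\la H$. Since $P\le\la H$, formula (\ref{first}) gives
$P'\ge\la(H'-\frac32\la H)\ge\la H'/4$. \qed

\begin{lemma}\label{decay}
For each $B>0$ there is $\eps>0$ such that, for large $\theta$,
\[
J_t(y-x)\ge(1+Bx)J_t(y)\qquad\text{if }m(t)\le\eps\theta
\text{ and }\theta/2\le y\le2\theta .
\]
In particular, $H'\ge B\la xH$ when $m(t)\le\eps\theta$.
\end{lemma}

\Proof We omit the index $t$. Fix a large integer $j$ and put $\eta=m/y$. Let
$\Sigma_i$ be a sum of $i$ independent uniform variables on $[0;1]$, independent
of $Y$, with distribution function $G_i$. Put $W_i=i-(1-x)\Sigma_i$. Equation
(\ref{shot}) reads $p(z)=(m/z)\,\E p(z-W_1)$. Iterate it $i\le j$ times. Then
$p(z)$ is at most $2\eta^i$ times the density of $Y+W_i$ for $z\ge y$, and at
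least $\eta^i/2$ times that density for $y-1\le z\le y+j$.

Put $\zeta=(Y+j-y)/(1-x)$. The event $Y+W_j>y$ is $\Sigma_j<\zeta$, and the event
$Y+W_{j-1}>y-x$ is $\Sigma_{j-1}<\zeta-1$. Write $\Delta=J(y-x)-J(y)$. If
$2\eta^j\le\frac12$, we obtain
\begin{align*}
J(y)&\le4\eta^j\bigl(\E[G_j(\zeta);\zeta\le2]+\Pr(Y\le y,\ \zeta>2)\bigr),\\
\Delta&\ge\tfrac12\eta^j\,\E[G_j(\zeta+x)-G_j(\zeta)],\\
J(y-x)&\ge\tfrac12\eta^{j-1}\Pr(Y\le y,\ \zeta>2)/(j-1)! .
\end{align*}
For $0<w\le3$ we have $G_j(w)\le w^j/j!$ and
$(j-1)!\,G_j'(w)\ge w^{j-1}-j(w-1)_+^{j-1}$. So $G_j'\ge jG_j/6$ there, if $j$ is
large. Therefore
\[
J(y)\le\frac{48}{jx}\,\Delta+8(j-1)!\,\eta\,\bigl(J(y)+\Delta\bigr).
\]
Choose $\eps$ so small that $8\,j!\,\eta\le1$. Then
$\Delta\ge(j-1)xJ(y)/49$, and it remains to take $j>49B+1$. \qed

Lemmas \ref{rise} and \ref{decay} with $B=4$ give an absolute constant $\eps_0$
such that, for large $\theta$,
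\begin{equation}\label{early}
P'(t)>0\qquad\text{if }0<t\le\ln2\text{ and }m(t)\le\eps_0\theta .
\end{equation}

\subsection{Change of the initial excitation}

Put $X_k=z_1+\dots+z_k$, with $z_i$ as in (\ref{measure}).

\begin{lemma}\label{move}
Let $y\ge0$, $\Delta>0$, $y+\Delta+k\le\theta$ and $A\ge2\Delta$. For every Borel
set $I$,
\[
\Pr_y(T>t,\ V_t\in I,\ l_k\le t,\ X_k\ge A)
\le e^{2k\Delta/A}\,\Pr_{y+\Delta}(T>t,\ V_t\in I).
\]
\end{lemma}

\Proof Replace $z_i$ by $(1-\Delta/X_k)z_i$ for $i\le k$, and start from
$y+\Delta$. The new trajectory coincides with the old one from the old moment
$l_k$ on. Before that it does not exceed $y+\Delta+k\le\theta$. The map is
injective and keeps the order of impulses. Its Jacobian is
$(1-\Delta/X_k)^{k-1}\ge e^{-2k\Delta/A}$, and the factors $1/(1+z_i)$ in
(\ref{measure}) do not decrease. \qed

\section{Low input rate}\label{low}

Let $\rho\to0$, and put $\Lambda=\theta\ln(1/\rho)$. Fixed powers of $\theta$,
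$\rho$, $\Lambda$ and $e^\theta$ are all $e^{o(\Lambda)}$. Chernoff's bound with
$e^\beta=1/\rho$ gives, for all $s$,
\begin{equation}\label{chern}
J_s(y)\le e^\theta\rho^{\,y},\qquad
f(s)\le\la J_s\bigl(\theta(1-e^{-s})-1\bigr)\le e^{-\Lambda(1-e^{-s})+o(\Lambda)} .
\end{equation}
Started from $\theta$, the neuron can fire at $l_k\le\frac12$ only if
$l_k<2k/\theta$. This has probability at most $(2k\rho)^k/k!\le(2e\rho)^k$.
Together with (\ref{chern}) we get
\begin{equation}\label{fint}
\int_0^{1/2}\!f\le6\rho,\qquad
\int_{1/2}^{0.9\Lambda}\!e^sf(s)\,ds+\int_{1/2}^{0.4\Lambda}\!e^{2s}f(s)\,ds
\le e^{-\Lambda/20}.
\end{equation}

\subsection{The range $t\le0.9\Lambda$}\label{lowa}

We show that $P'(t)>0$ eventually, for any sequence of such moments $t$. If $x$
stays away from zero, this follows from Lemmas \ref{rise} and \ref{decay}. So let
$x\le\frac14$, and take $B=2000$ in Lemma~\ref{decay}. Applying that lemma
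$\lfloor1/(2x)\rfloor$ times gives $J_t(z-\frac12)\le\frac12J_t(z-1)$. By
(\ref{shot}),
\begin{equation}\label{two}
\tfrac12\rho J_t(z-1)\le p_t(z)\le2\rho J_t(z-1),\qquad\theta-3\le z\le\theta .
\end{equation}
The upper bound needs no restriction on $x$. Integrating the lower bound over
$[y;y+\frac14]$ gives $J_t(y)\ge\frac18\rho J_t(y-\frac34)$. Hence, with
$H=H(t)$,
\begin{equation}\label{steps}
J_t(\theta-1-3i/4)\le(8/\rho)^iH,\qquad i=1,2,3 .
\end{equation}
Now $F'(t)=\la\int_{\theta-x}^\theta p_t\le16\la xH$, so
$U'(t)\ge(B-16)\la^2xH$.

Differentiating $D(s)=\la\bigl(H(s)-J_s(\theta-e^{-s})\bigr)$ gives
$D'(s)\le\la H'(s)+\la e^{-s}p_s(\theta-e^{-s})$. By (\ref{two}) and
$J_{t-r}\le J_t$,
\[
D'(t-r)\le2\la^2xe^r\bigl(\rho J_t(\theta-2-xe^r)+J_t(\theta-1-xe^r)\bigr).
\]
By (\ref{steps}) this is at most $288\la^2xH/\rho$ for $r\le\frac12$, and at most
$C\la^2xe^rH/\rho^3$ for all $r\le t$. Now (\ref{conv}) and (\ref{fint}) give
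\[
P'(t)\ge\bigl(B-16-6\cdot288-o(1)\bigr)\la^2xH>0 .
\]

\subsection{The range $t>0.9\Lambda$}

We first show that $f/S$ is almost constant at large times. Put $L=\Lambda/10$
and
\[
\psi(y)=\la\Pr_y\bigl(V\le\theta\text{ on }[L;2L],\ V_{2L}>\theta-1\bigr),
\qquad\mu=\psi(0).
\]
By Section~\ref{lowa} and Lemma~\ref{rise}, $\mu\ge P(2L)\ge P(1)\ge\la H(1)/4$.
By (\ref{two}), $D(\infty)\ge\la H(1)/2$. For any fixed small $\delta$, the value
$H(1)$ is at least the probability of $\lceil\theta e^\delta\rceil$ impulses in
$[1-\delta;1]$. This probability is $\exp(-e^\delta\Lambda+o(\Lambda))$. With the
upper bound (\ref{chern}) we get
\begin{equation}\label{mu}
\mu=e^{-\Lambda+o(\Lambda)},\qquad D(\infty)=e^{-\Lambda+o(\Lambda)} .
\end{equation}

On $[L;2L]$ the trajectories from $0$ and from $y\le\theta$ differ by at most
$\theta e^{-L}$. The events defining $\psi(0)$ and $\psi(y)$ can differ only if $Y$
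is within this distance of $\theta-1$ or $\theta$ at time $L$, at time $2L$, or
just before an impulse in between. By (\ref{shot}) and (\ref{chern}) this has
probability at most $e^{-L-\Lambda+o(\Lambda)}$. So
$\psi(y)=\mu(1+O(e^{-L/2}))$ on $[0;\theta]$.

For $s\ge2L$,
\begin{equation}\label{hz}
0\le\E_\theta\bigl[\psi(V_{s-2L});\,T>s-2L\bigr]-f(s)
\le e^{-\Lambda/2}\bigl(S(s-2L)-S(s-L)\bigr).
\end{equation}
Indeed, the difference comes from inputs with $s-2L<T\le s-L$ and $V_s>\theta-1$.
To these we apply the Markov property at $T$ and (\ref{chern}).

In particular, $f(s)\le2\mu S(s-2L)$. The numbers $a_k=S(2kL)$ thus satisfy
$a_k-a_{k+1}\le4L\mu a_{k-1}$, and $a_1\to1$ by (\ref{fint}). Induction gives
$a_{k+1}\ge(1-8L\mu)a_k$ for $k\ge1$. So beyond time $2L$ the function $S$ changes
by a factor $1+O(L\mu)$ over an interval of length $2L$. Also
$S(t-r)\le Ce^{C\mu r}S(t)$ for $0\le r\le t$. Returning to (\ref{hz}), we find
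\begin{equation}\label{flat}
f(s)=\mu S(s)\bigl(1+O(e^{-L/2})\bigr),\qquad s\ge4L .
\end{equation}

Put $Q=D''+D'$, so that $\int_0^\infty Q=D(\infty)$. Since
$\partial_t^2+\partial_t=x^2\partial_x^2$, formulas (\ref{crude}), (\ref{dx}) and
(\ref{chern}) give
\[
|Q(r)|+|U''(r)+U'(r)|\le\mu e^{-2r+o(\Lambda)} .
\]
We split $\int_0^tQ(r)f(t-r)\,dr$ into three parts.
\begin{itemize}
\item By (\ref{mu}) and (\ref{flat}), the part $r\le L$ equals
$\mu S(t)D(\infty)(1+o(1))$.
\item By (\ref{flat}), the part $L\le r\le t-4L$ is $O(\mu^2S(t)e^{-L})$.
\item By (\ref{fint}), the part $r\ge t-4L$ is at most $\mu e^{-2t+o(\Lambda)}$ in
absolute value.
\end{itemize}
Moreover, $e^{-2t}\le e^{-1.7\Lambda}e^{-t/9}\le Ce^{-1.7\Lambda}S(t)$. Hence
(\ref{conv}) gives
\[
P''(t)+P'(t)=-\mu S(t)D(\infty)(1+o(1))<0,
\]
which contradicts (\ref{bad}).

\section{High input rate}\label{high}

Let $\rho\to\infty$. The possibility $m(t)/\theta\to0$ is excluded by
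(\ref{early}). Two cases remain.

\subsection{The case $m(t)/\theta\to\infty$}

We show that $S_1(t)=o(S_0(t))$. Since $f_1\le\la S_1$, formula (\ref{first}) then
gives $P'(t)\le\la^2(2S_1(t)-S_0(t))<0$.

Fix a large $A$ and put $k=\lfloor\theta/2\rfloor$, $\Delta=A/\rho$. Then
$\Delta\to0$ and $\Delta/t\to0$. Divide the inputs which are silent from $1$ into
three classes.

(a) $l_k>t$. Since $\la t/k\to\infty$, this class has probability
$o(\Pr(n(t)=k))$, and $\Pr(n(t)=k)\le S_0(t)$.

(b) $l_k\le t$ and $X_k\ge k\Delta$. By Lemma~\ref{move} the probability is at
most $e^2S_{1+\Delta}(t)$. Put $r=\ln(1+\Delta)$. An input which is silent from
$1+\Delta$ is still silent from $0$ after an impulse is added in $[0;r]$. A silent
input has $n(r)\le\theta e^r$. The Mecke formula gives
\[
\la rS_{1+\Delta}(t)\le\E_0[n(r);T>t]\le\theta e^rS_0(t).
\]
So this class has probability at most $(e^2/A+o(1))S_0(t)$.

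(c) $l_k\le t$ and $X_k<k\Delta$. More than $k/2$ impulses have $z_i<w=2\Delta$.
By silence, at most $2\theta$ have $z_i\le41w$. Apply to all $z_i$ the continuous
piecewise linear map with slope $1+A/\theta$ on $[0;w]$ and slope
$1-A/(40\theta)$ on $[w;41w]$, which is the identity beyond $41w$. No $z_i$
decreases, and their sum grows by at most $2Aw\to0$. The new moments $\hat l_i$
satisfy
\[
\sum_{i\le j}e^{\hat l_i}\le1+\sum_{i\le j}e^{l_i}\le\theta e^{l_j}
\le\theta e^{\hat l_j},
\]
so the new input is silent from $0$. The map multiplies (\ref{measure}) by at
least $e^{A/4-A/20+o(1)}$. So this class has probability at most
$(e^{-A/5}+o(1))S_0(t)$.

As $A$ is arbitrary, $S_1(t)=o(S_0(t))$.

\subsection{The case $m(t)\asymp\theta$}

Here $t\asymp1/\rho\to0$. The law of $Y_t$ may be concentrated near a lattice, so
we treat each number of impulses separately. Choose $\beta$ in (\ref{tilt}) so
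that the tilted mean of $Y_t$ is $\theta$. This $\beta$ is bounded, and we use it
for all times $s\le2t$. Put
\[
\Omega=\sqrt\theta/t,\qquad\sigma=t\sqrt\theta,\qquad\gamma=K_t',\qquad
Z=\la\theta^{-1/2}e^{K_t-\beta\theta}.
\]
Then $|\gamma|\asymp\la|\beta|$, and the first three derivatives of $K_s$ are
$O(|\gamma|)$.

Under the tilted law $Y_s$ is a sum of a Poisson number of independent terms
$e^{-su}$, where $u\in[0;1]$ has density proportional to $\exp(\beta e^{-su})$.
Let $M_s$ be the mean number of terms and $a_s$ the mean of one term. We claim
that for $t/2\le s\le2t$, $\theta-1\le y\le\theta$ and $j\le3$,
\begin{equation}\label{comb}
|\partial_s^j\tilde p_s(y)|\le C\theta^{-1/2}\Omega^j
\sum_k\frac1\sigma\Bigl(1+\frac{|y-ka_s|}{\sigma}\Bigr)^{-2}.
\end{equation}

Only numbers of terms $k\in[\theta-1;2\theta]$ contribute. Fourier inversion
bounds the $j$-th derivative of $e^{-M}M^k/k!$ in $M$ by $CM^{-(j+1)/2}$. Here
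$M_s\asymp\theta$ and the derivatives of $M_s$ are $O(\la)$. So the $j$-th
derivative in $s$ of the Poisson weight is $O(\theta^{-1/2}\Omega^j)$.

Next, let $\chi(s,\omega)$ be the characteristic function of $(e^{-su}-a_s)/s$. It
is smooth up to $s=0$, with derivatives of polynomial growth. The variable is
centred and has a density of uniformly bounded variation. Hence
$|\chi|\le(1+c\omega^2)^{-1/2}$, and $\chi-1$ and its $s$-derivatives are
$O(\omega^2)$ near zero. It follows that each fixed derivative of
$\chi(s,\omega/\sqrt k)^k$ decays faster than any fixed power of $\omega$,
uniformly for large $k$. The same holds for its inverse Fourier transform
$g_k(s,w)$. The density of the sum of $k$ terms is $g_k(s,w)/(s\sqrt k)$ with
$w=(y-ka_s)/(s\sqrt k)$, and $|\partial_s^jw|\le C\Omega^j(1+|w|)$. This proves
(\ref{comb}).

The sum in (\ref{comb}) is $O(1+1/\sigma)$, and its integral over
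$[\theta-1;\theta]$ is $O(1)$. Note that $(1+1/\sigma)/\rho\to0$. Therefore, for
$t/2\le s\le2t$ and $j\le3$,
\begin{equation}\label{UD}
\begin{gathered}
U(s)=Ze^{K_s-K_t}\tilde U(s),\qquad\tilde U^{(j)}=O(\Omega^j),\\
D(s)=Ze^{K_s-K_t}\tilde D(s),\qquad\tilde D^{(j)}=o(\Omega^j).
\end{gathered}
\end{equation}
Also $\tilde U(t)\ge c$. Indeed, the partial sums of the terms cannot jump over
$]\theta-1;\theta]$. By Chebyshev's inequality they enter it at an index within
$\sqrt\theta$ of $M_t$, with probability tending to one. The independent Poisson
number takes each such value with probability at least $c\theta^{-1/2}$.

An input on $[0;r]$ which is silent from $\theta$ has $n(r)\le\theta(e^r-1)$. So
Chernoff's bound gives $f(r)\le\la e^{-\la r(1-o(1))}$, uniformly for $r\le t$. On
the other hand, $K_{t-r}-K_t\le(1-c)\la r$. In $\int D^{(j)}(t-r)f(r)\,dr$ we use
(\ref{UD}) for $r\le t/2$. For $r>t/2$ we use (\ref{crudeD}), where the
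probability is at most $Ce^{K_{t-r}-\beta\theta}$. This part is
$O(Z\Omega^je^{-c\theta})$. Thus
\begin{equation}\label{PU}
P^{(j)}(t)=U^{(j)}(t)+o\bigl(Z(|\gamma|+\Omega)^j\bigr),\qquad j=1,2 .
\end{equation}

Since $U'(t)=Z(\gamma\tilde U(t)+O(\Omega))$, the equality $P'(t)=0$ forces
$\gamma=O(\Omega)$. This means $\beta=O(\theta^{-1/2})$. Then $Z\asymp\Omega$, and
we may assume that $(\theta-m(t))/\sqrt\theta$ has a finite limit $b$. The central
limit theorem gives $F(t+w/\Omega)\to\Phi(w-b)$. By (\ref{UD}), the functions
$U(t+w/\Omega)/\Omega$ are locally bounded in $C^3$, and
$D(t+w/\Omega)/\Omega\to0$. Since $U=F'+D$, the former converge to $\varphi(w-b)$
locally in $C^2$. By (\ref{PU}),
\[
P'(t)/\Omega^2\to b\varphi(b),\qquad P''(t)/\Omega^3\to(b^2-1)\varphi(b).
\]
So $b=0$ and $P''(t)<0$, contrary to (\ref{bad}).

\section{Intermediate input rate}\label{mid}

Let $\rho$ tend to a positive number. By (\ref{early}), $t$ stays away from zero.
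We show that, apart from a short initial interval, $D$ rises and then possibly
falls. After its maximum we use (\ref{split}). Before it we use log-concavity of
$D'$, in the spirit of Ibragimov's theorem, \cite{Ibragimov}. Log-concavity fails
in a small region, which is treated last.

\subsection{A local limit theorem}

The mean and variance of the tilted law (\ref{tilt}) are
$\bar y=\la\int_x^1e^{\beta z}dz$ and $v=\la\int_x^1ze^{\beta z}dz$.

\begin{lemma}\label{llt}
Fix $x_1<1$ and integers $i,j\ge0$. Uniformly for $0<x\le x_1$, bounded $\beta$
and bounded $w=(y-\bar y)/\sqrt v$,
\[
\partial_x^i\partial_y^j\tilde p(y)
=(\la e^{\beta x})^i\,v^{-(i+j+1)/2}\bigl(\varphi^{(i+j)}(w)+o(1)\bigr).
\]
The derivatives are taken at fixed $\beta$.
\end{lemma}

\Proof We have $\bar y\asymp v\asymp\theta$. The tilted L\'evy density is at least
$\la g(z)$ for a fixed nonzero smooth $g\ge0$ supported in $]x_1;1[$. Put
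$c_0=\int g$. Write $\tilde p=p^{[1]}+p^{[0]}$, according to whether the component
$\la g$ makes a jump or not. The mass of $p^{[0]}$ is at most $e^{-c_0\la}$.

The Fourier transform of $p^{[1]}$ is bounded by
$e^{-c_0\la}|e^{\la\hat g(\omega)}-1|$. This is at most $2e^{-c\la\omega^2}$ for
$|\omega|\le1$, and at most $\la|\hat g(\omega)|e^{-c\la}$ otherwise. The central
limit theorem and dominated convergence give the assertion for $p^{[1]}$ with
$i=0$.

By (\ref{crude}), each $y$-derivative of $\tilde p$, and so of $p^{[0]}$, is
bounded for $y\ge\bar y/2$. Interpolation between the $L^1$ and $C^{j+1}$ norms
shows that $\partial_y^jp^{[0]}$ is exponentially small there. This settles $i=0$.
By (\ref{dx}),
\[
\partial_x\tilde p(y)=\la e^{\beta x}\int_0^1\partial_y\tilde p(y-xr)\,dr .
\]
Induction on $i$ finishes the proof, since derivatives which fall on $e^{\beta x}$
or on the argument $y-xr$ give terms of lower order. \qed

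\subsection{The shape of $D$}

Fix $t_0>0$. In this subsection the time is $s\ge t_0$ and $x=e^{-s}$. Choose
$\beta$ so that $\bar y=\theta$. It is bounded. Put $q=-\partial_x\ln D$, so that
$D'=xqD$. Differentiate $\ln D=\ln\theta+K_s-\beta\theta+\ln\tilde p_s(\theta)$
with $\beta$ frozen. Lemma~\ref{llt} gives, uniformly in $s$,
\begin{equation}\label{q}
\begin{gathered}
q=\la\int_0^\beta e^{rx}dr+o(\theta^{1/2}),\qquad q_{xx}=o(\theta^{3/2}),\\
q_x=\la\int_0^\beta re^{rx}dr+\frac{\la^2e^{2\beta x}}{v}+o(\theta)\asymp\theta .
\end{gathered}
\end{equation}
Thus $q$ decreases with $s$. Where $m(s)\le\theta/2$ we have $\beta\ge\ln2$ and
$q\asymp\theta$.

Fix $t_1>0$ with $3t_1\le t$ and $m(3t_1)\le\theta/2$. On $[t_1;2t_1]$ we have
$D'\ge e^{-C\theta}$. From any state the neuron fires within time $t_1$ with
probability at least $F(t_1)\ge e^{-C\theta}$. Hence
\[
\int_{t_1}^{2t_1}D'(s)f(t-s)\,ds\ge e^{-2C\theta}S(t-2t_1).
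\]
By (\ref{crudeD}), $|D'|+|D''|=O\bigl(\theta^3\Pr(n(t_0)>\theta-3)\bigr)$ on
$[0;t_0]$. This is $O(e^{-3C\theta})$ if $t_0<t_1$ is small enough. We fix such a
$t_0$ and obtain
\begin{equation}\label{negl}
\int_0^{t_0}\bigl(|D'(s)|+|D''(s)|\bigr)f(t-s)\,ds
=o\Bigl(\int_{t_1}^{2t_1}D'(s)f(t-s)\,ds\Bigr).
\end{equation}
Let $t_D>3t_1$ be the zero of $q$, with $t_D=\infty$ if there is none. On
$[t_0;t_D[$ we have $D'>0$ and $\beta\ge-o(1)$. We need two ratios on this
interval.

The first is $R=F''/D'$. Write $F'=\rho xD\Gamma$, where
\[
\Gamma=\int_0^1\frac{p_s(\theta-xr)}{p_s(\theta)}\,dr
=\int_0^1e^{xr(\beta-\ell)}dr
\]
and $\ell$ is the average of $\partial_y\ln\tilde p_s$ over $[\theta-xr;\theta]$.
Lemma~\ref{llt} gives $\ell=o(1)$, $\ell_x=-\la e^{\beta x}/v+o(1)$ and
$\ell_{xx}=o(\sqrt\theta)$. So $\Gamma\asymp1$, $-o(1)\le\Gamma_x\le C$ and
$\Gamma_{xx}=o(\sqrt\theta)$. Direct calculation gives
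\[
\frac R\rho=x\Gamma-\frac{\Gamma+x\Gamma_x}{q},\qquad
\frac{R_x}\rho=(\Gamma+x\Gamma_x)\Bigl(1+\frac{q_x}{q^2}\Bigr)
-\frac{2\Gamma_x+x\Gamma_{xx}}{q}.
\]
Since $1+q_x/q^2\ge c\sqrt\theta/q$, we have $R_x>0$. That is,
\begin{equation}\label{R}
R'<0\qquad\text{on }[t_0;t_D[ .
\end{equation}

The second ratio is $\kappa=D''/D'=xq-1-xq_x/q$. Put $\hat b=q/\sqrt{q_x}$ and
$\hat\xi=x\sqrt{q_x}$. By (\ref{q}),
\begin{equation}\label{kappa}
\kappa'=-x\kappa_x
=-\frac{\hat\xi}{\hat b^2}\Bigl(\hat b^3-\hat b+\hat\xi(1+\hat b^2)(1+o(1))\Bigr).
\end{equation}
In particular, $\kappa\asymp\theta$ and $\kappa'\le-c\theta$ on $[t_1;3t_1]$.

\subsection{The case $t\ge t_D$}

Apply (\ref{split}) with $s=t_D$. The integral there is positive by (\ref{negl}).
Write $x=e^{-t_D}$, $Y=Y_{t_D}$ and $p=p_{t_D}$. Let $\nu$ be the law of $Y+x$
minus the law of $Y$. To obtain $P'(t)<0$ it is enough to prove
\begin{equation}\label{goal}
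\int_{[0;\theta]}f_y(L)\,\nu(dy)\le0\qquad\text{for all }L\ge0 .
\end{equation}

Fix a small $\delta>0$. For each $y\in[\delta\theta/2;\theta]$ apply
Lemma~\ref{llt} with $\bar y=y$. As $v\le\bar y$, it gives
$\partial_y^2\ln p\le-1/(2\theta)$. The equality $D'(t_D)=0$ means
$p(\theta-x)=p(\theta)$. Hence
$p(y-x)\le p(y)e^{-x(\theta-y)/(2\theta)}$ on $[\delta\theta;\theta]$, and
\begin{equation}\label{neg}
\nu\le0\ \text{ on }[\delta\theta;\theta],\qquad
\nu(dy)\le-\tfrac15xp(y)\,dy\ \text{ on }I=[2\delta\theta;6\delta\theta].
\end{equation}
It remains to show that $I$ outweighs $[0;\delta\theta]$.

First we bound the mass of $[0;\delta\theta]$. By (\ref{shot}), $p(y)$ is the mean
of $\la y^{-1}\mathbf 1\{Y+x\le y<Y+1\}$. This function of $y$ has variation at
most $2\la/(Y+x)$. Counting also the two atoms of $\nu$, we get
\[
|\nu|([0;\delta\theta])\le4\la x\,\E[(Y+x)^{-1};Y\le\delta\theta]
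\le8\la x\,\Pr(Y\le\delta\theta)^{1-2/\la}.
\]
The last step is H\"older's inequality. It uses $\E(Y+x)^{-\la/2}\le2$, which
holds because $\Pr(Y+x<e^{-r})\le e^{-\la r}$.

For $y'\in I$ take the tilt with $\bar y=y'$. Since $m(t_D)>\theta/2$, it has
$e^\beta\le12\delta$. By Chernoff's bound and Lemma~\ref{llt},
\[
\Pr(Y\le\delta\theta)\le e^{K_{t_D}-\beta\delta\theta}
\le C\sqrt\theta\,p(y')(12\delta)^{\delta\theta}.
\]
The exponent in the middle is $O(\theta)$, so the power $1-2/\la$ costs only a
constant factor. Thus
\begin{equation}\label{mass}
|\nu|([0;\delta\theta])\le x\,(12\delta)^{\delta\theta}e^{o(\theta)}\min_Ip .
\end{equation}

Next we claim that, with $C_1$ independent of $\delta$, and uniformly in $L$,
\begin{equation}\label{harnack}
f_y(L)\le e^{C_1\delta\theta+o(\theta)}\int_If_{y'}(L)\,dy',\qquad
0\le y\le\delta\theta .
\end{equation}
An input which contributes to $f_y(L)$ has more than $k=\lfloor\theta/2\rfloor$
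impulses. By Lemma~\ref{move}, those with $X_k\ge k/2$ contribute at most
$e^{24\delta\theta}f_{y'}(L)$, for every $y'\in I$.

If $X_k<k/2$, more than half of the first $k$ impulses arrive before $\ln2$. Cut
$[0;\ln2]$ into $n=\lfloor1/(10\delta)\rfloor$ equal pieces, each of length at
most $10\delta$. Some piece contains $j=\lceil2\delta\theta\rceil$ of these
impulses, say $s_1,\dots,s_j$. Remove them and start from
$y'=y+\sum e^{s_i}\in I$. The new trajectory equals the old one after the last
removed impulse. Before it, it does not exceed $y'+k\le\theta$. Apply the Mecke
formula and take $y'$ as a variable in place of $s_j$. These inputs then
contribute at most
\[
n\,\frac{\la^j(10\delta)^{j-1}}{j!}\int_If_{y'}(L)\,dy'
\le\frac{n}{10\delta}\,e^{10\la\delta}\int_If_{y'}(L)\,dy' .
\]
This proves (\ref{harnack}).

Choose $\delta$ so that $12\delta e^{C_1}<1$. Then (\ref{neg})--(\ref{harnack})
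give (\ref{goal}). So $P'(t)<0$, contrary to (\ref{bad}).

\subsection{The case $t<t_D$ with $\kappa'<0$ on $[t_0;t]$}

By (\ref{conv}) and the definitions of $R$ and $\kappa$,
\[
P''(t)-\kappa(t)P'(t)=D'(t)R'(t)
-\int_0^t\bigl(D''(s)-\kappa(t)D'(s)\bigr)f(t-s)\,ds .
\]
The first term is negative by (\ref{R}). On $[t_0;t]$ the bracket equals
$D'(s)(\kappa(s)-\kappa(t))\ge0$. For $s\in[t_1;2t_1]$ we have
\[
\kappa(s)-\kappa(t)\ge c\theta+\kappa(3t_1)-\kappa(t)\ge c'(1+|\kappa(t)|).
\]
So the whole integral is positive by (\ref{negl}). This contradicts (\ref{bad}).

\subsection{The remaining case}

Now $t<t_D$, and $\kappa'(s_0)\ge0$ for some $s_0\in[t_0;t]$. By (\ref{kappa}),
$\hat b\le1$ and $\hat\xi\le1$ at $s_0$. By (\ref{q}), both $x$ and $\beta$ are
$O(\theta^{-1/2})$ there. So we may assume that
$(\theta-\la)/\sqrt{\theta/2}$ has a finite limit $b_0$. Put
$\xi_s=\sqrt{2\theta}\,e^{-s}$. For bounded $\xi_s$, Lemma~\ref{llt} with
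$\beta=0$ gives
\begin{equation}\label{gauss}
D(s)=\sqrt{2\theta}\,\bigl(\varphi(b_0+\xi_s)+o(1)\bigr),\qquad
F'(s)=\xi_s\bigl(\varphi(b_0+\xi_s)+o(1)\bigr).
\end{equation}
The remainders are small with three derivatives in $\xi_s$. By (\ref{kac}),
\begin{equation}\label{kac2}
\sqrt{2\theta}\,S(r)\le\frac{M(b_0)+o(1)}{r},\qquad
M(b_0)=\frac{\Phi(b_0)}{\varphi(b_0)}=\int_0^\infty e^{b_0w-w^2/2}dw .
\end{equation}

Let $\eta=\lim\xi_{s_0}$. At $s_0$ we have $\hat\xi\to\eta$ and
$\hat b\to b_0+\eta\ge0$. So (\ref{kappa}) yields
$(b_0+\eta)^2(b_0+2\eta)\le b_0$. Hence $b_0\ge0$. Since
$(b_0+\eta)^2\ge b_0(b_0+2\eta)$, we also get $b_0+2\eta\le1$ (if $b_0=0$, then
$\eta=0$). Put $\xi=\lim\xi_t\le\eta$ and $b=b_0+\xi$. Then
\begin{equation}\label{region}
0\le b_0\le1,\qquad\xi\le\frac{1-b_0}2,\qquad b\le1,\qquad\xi b\le\frac14 .
\end{equation}
The same argument shows that $\kappa'(s)<0$ for all $s\in[t_0;t]$ with
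$\xi_s\ge1$.

We use the following remark. Suppose that $Q(t-r)\ge Q(t)$ for $0\le r\le r_0$
and that $\int_0^{t-r_0}Q(s)f(t-s)\,ds\ge0$. Then
\begin{equation}\label{rem}
Q(t)-(Q*f)(t)\le Q(t)S(r_0).
\end{equation}

Let first $\xi=0$. Take $Q=D'=xqD$ and any fixed $r_0$. On $[t-r_0;t]$ we have
$xq\to0$, so both $xD$ and $q$ increase with $x$. This and (\ref{negl}) verify the
hypotheses of (\ref{rem}). By (\ref{conv}), (\ref{gauss}) and (\ref{kac2}),
\[
P'(t)\le\xi_t\varphi(b_0)\bigl(-1+b_0M(b_0)/r_0+o(1)\bigr).
\]
This is negative if $r_0$ is large, contrary to (\ref{bad}).

Let now $\xi>0$. Take $Q=D''+2D'=(\kappa+2)D'$ and $r_0=\ln(2/\xi)$. By
(\ref{gauss}), $Q/\sqrt{2\theta}$ as a function of $w=\xi_s$ converges locally in
$C^1$ to
\[
\mathcal Q(w)=w\,\varphi(b_0+w)\bigl(b_0+w(b_0+w)^2\bigr).
\]
The derivative of $\mathcal Q$ has the sign of
\[
\frac{b_0}{w^2(b_0+w)}+\frac{b_0}w+4-(b_0+w)^2 .
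\]
This expression decreases in $w$ and is positive at $w=\xi$. Further,
(\ref{region}) gives
$\mathcal Q(\xi)\le\varphi(0)\xi b<0.1<36\varphi(3)\le\mathcal Q(2)$. So
$\mathcal Q>\mathcal Q(\xi)$ on $]\xi;2]$, and eventually $Q(t-r)\ge Q(t)>0$ for
$0\le r\le r_0$.

On $[t_0;t-r_0]$ the function $\kappa$ decreases, so $Q>0$ there too. On
$[t_1;2t_1]$ we have $Q\ge D'$. By (\ref{negl}), the remark (\ref{rem}) applies.
From (\ref{gauss}),
\[
F'''(t)+2F''(t)\to-\xi\varphi(b)\bigl(1+\xi b+\xi^2(1-b^2)\bigr).
\]
By (\ref{region}),
$b_0+\xi b^2=b_0(1+\xi b)+\xi^2b\le(1+\xi b)(1+7b_0)/8$. Hence (\ref{conv}),
(\ref{kac2}) and (\ref{rem}) give
\[
\limsup\bigl(P''(t)+2P'(t)\bigr)\le\xi\varphi(b)(1+\xi b)
\Bigl(-1+\frac{(1+7b_0)M(b_0)}{8r_0}\Bigr).
\]
The function $(1+7b_0)M(b_0)/8$ is convex on $[0;1]$. It is less than $0.16$ at
$0$ and less than $3.48$ at $1$. Bounding it by its chord, and the logarithm below
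by its tangent at $b_0=0.7$, we get
\[
\frac{(1+7b_0)M(b_0)}8\le0.16+3.32\,b_0<0.25+\frac{10}3\,b_0
\le\ln\frac4{1-b_0}\le r_0 .
\]
Thus $P''(t)+2P'(t)<0$, contrary to (\ref{bad}). All cases are excluded, and
Theorem~\ref{main} is proved. \qed

\section{Multimodality at moderate thresholds}

\begin{theorem}\label{multi}
Let $V_0/h=N-\eps$ and $\la\tau=\mu/\eps$, where $N$ is an integer.

(a) Let $3\le N\le11$ and let $\mu$ be as in the table below. For all small
$\eps>0$ the density $P$ has at least two local maxima. In particular,
$\theta_0\ge11$ in Theorem~\ref{main}.

(b) For every $N\ge2$ there is $\mu>0$ such that $P$ is not log-concave for all
small $\eps>0$.
\end{theorem}

\Proof Put $k=N-1$ and $t=\eps s$ with $s$ bounded. Any $k$ impulses are silent.
For small $\eps$, no $k+2$ impulses in $[0;t]$ are silent. A sequence of $k+1$
impulses is silent exactly when $\sum_{i\le k}e^{-r_i}\le k-\eps$, where
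$r_i=l_{k+1}-l_i$. Hence
\[
S_0(t)=e^{-\la t}\Bigl(\sum_{i=0}^k\frac{(\la t)^i}{i!}
+\frac{\la^{k+1}}{k!}\int_0^t
\mathrm{Vol}\Bigl\{r\in[0;l]^k:\sum_i(1-e^{-r_i})\ge\eps\Bigr\}dl\Bigr).
\]
At $l=\eps s$ the volume divided by $\eps^k$ tends to
$\mathrm{Vol}\{r\in[0;s]^k:\sum r_i\ge1\}$. By inclusion and exclusion this equals
$\Psi'(s)/k!$, where
\[
\Psi(s)=\sum_{i=1}^k(-1)^{k-i}\binom ki\frac{(is-1)_+^{k+1}}{(k+1)\,i}.
\]
Therefore
\[
\eps P(\eps s)\to g(s)=\frac{\mu^{k+1}e^{-\mu s}}{(k!)^2}
\bigl(k!\,s^k-\Psi'(s)+\mu\Psi(s)\bigr).
\]
For $k\ge2$ the derivative $g'(s)$ has the sign of
\[
\mathcal R(s)=k-\mu s-\frac{\Psi''(s)-2\mu\Psi'(s)+\mu^2\Psi(s)}{k!\,s^{k-1}} .
\]
At $s_1=2/k$ and $s_2=2/(k-1)$ this is a short sum of rational numbers. Its
rounded values are
\[
\begin{array}{c|c|r|r}
N&\mu&10^3\,\mathcal R(s_1)&10^3\,\mathcal R(s_2)\\ \hline
3&1&-83.3&541.7\\
4&4&-97.2&111.1\\
5&7&-13.9&268.3\\
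6&12&-105.9&51.7\\
7&17&-17.6&141.0\\
8&23.5&-15.4&96.9\\
9&31&-11.5&60.4\\
10&39.5&-6.3&29.4\\
11&49&-0.44&2.75
\end{array}
\]
So $g$ falls at $s_1$ and rises at $s_2>s_1$. There are thus three points at the
middle one of which $g$ is smaller than at the other two. The same holds for $P$
when $\eps$ is small. As $P$ is continuous and integrable with $P(0)=0$, this
proves (a).

For $s\ge1$ we have $\Psi'(s)=k!\,s^k-1$. So $g$ is proportional to
$e^{-\mu s}(1+\mu\Psi(s))$ there, with $\Psi''>0$. For small $\mu$ this gives
$(\ln g)''(2)>0$. A pointwise limit of log-concave functions is log-concave, and
(b) follows. \qed

\section{Discussion}

Theorem~\ref{main} confirms the view of \cite{V14} that multimodality of an
isolated neuron is an effect of a small number of triggering impulses.
Theorem~\ref{multi} shows that this number need not be two. If the threshold
exceeds $\theta_0$ impulses, no choice of input rate or relaxation time produces a
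second peak. Such a peak then indicates something outside the model.

The proof is by contradiction, and the least admissible $\theta_0$ remains
unknown. The entries of the table become small as $N$ approaches 11, so these
examples have shallow dips. This suggests that the true value is not much larger
than 11, but we have no proof of that.

For diffusions, passage times from a reflecting end have log-concave densities,
\cite{Rosler}, and finer shape properties are known, \cite{JS}. The resting state
is the lowest state of the neuron. Nevertheless, by Theorem~\ref{multi}(b),
log-concavity can fail for every $N$, so Theorem~\ref{main} cannot be obtained
through it. Unimodality results for hitting times of stable processes,
\cite{Simon,LS}, rest on multiplicative identities in law due to self-similarity.
The excitation of the neuron is not self-similar.

The proof uses that all impulses are equal and excitatory and that the reset is to
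rest. With inhibitory impulses the threshold can be crossed downwards by a jump,
and Lemma~\ref{exit} no longer holds. Nothing is claimed for that case, or for the
jump-diffusion models in which several peaks have been found numerically,
\cite{SG}.

\begin{thebibliography}{99}

\bibitem{Stein} R.~B. Stein. Some models of neuronal variability.
\emph{Biophys. J.}, 7:37--68, 1967.

\bibitem{SG} L.~Sacerdote and M.~T. Giraudo. Stochastic integrate and fire models:
a review on mathematical methods and their applications. In \emph{Stochastic
Biomathematical Models}, Lecture Notes in Math. 2058, pages 99--148. Springer,
2013.

\bibitem{Rosler} U.~R\"osler. Unimodality of passage times for one-dimensional
strong Markov processes. \emph{Ann. Probab.}, 8:853--859, 1980.

\bibitem{V14} O.~K. Vidybida. Output stream of leaky integrate and fire neuron.
\emph{Reports of the NAS of Ukraine}, (12):18--23, 2014. arXiv:1501.04874.

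\bibitem{TO} A.~Tsurui and S.~Osaki. On a first-passage problem for a cumulative
process with exponential decay. \emph{Stochastic Process. Appl.}, 4:79--88, 1976.

\bibitem{V17} A.~K. Vidybida. Output stream of leaky integrate-and-fire neuron
without diffusion approximation. \emph{J. Stat. Phys.}, 166:267--281, 2017.

\bibitem{VS} O.~K. Vidybida and O.~V. Shchur. Moment-generating function of output
stream of leaky integrate-and-fire neuron. arXiv:2012.01501.

\bibitem{Kravchuk} K.~Kravchuk. Leaky integrate-and-fire neuron under Poisson
stimulation. arXiv:1607.06563.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{GP} E.~N. Gilbert and H.~O. Pollak. Amplitude distribution of shot noise.
\emph{Bell System Tech. J.}, 39:333--350, 1960.

\bibitem{Daniels} H.~E. Daniels. Saddlepoint approximations in statistics.
\emph{Ann. Math. Statist.}, 25:631--650, 1954.

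\bibitem{BL} K.~Borovkov and G.~Last. On level crossings for a general class of
piecewise-deterministic Markov processes. \emph{Adv. Appl. Probab.}, 40:815--834,
2008.

\bibitem{Ibragimov} I.~A. Ibragimov. On the composition of unimodal distributions.
\emph{Theory Probab. Appl.}, 1:255--260, 1956.

\bibitem{JS} W.~Jedidi and T.~Simon. Diffusion hitting times and the bell-shape.
arXiv:1503.08549.

\bibitem{Simon} T.~Simon. Hitting densities for spectrally positive stable
processes. arXiv:1002.1540.

\bibitem{LS} J.~Letemplier and T.~Simon. Unimodality of hitting times for stable
processes. arXiv:1309.5321.

\end{thebibliography}

\end{document}
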